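# A short proof of two strong convergence theorems for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the two strong convergence theorems of Jaipranop and Saejung for bilevel equilibrium problems in Hilbert spaces. Both bifunctions are convex and lower semicontinuous in the second variable. The upper one is strongly monotone with a Lipschitz diagonal subdifferential. The lower one is weakly upper semicontinuous in the first variable and pseudomonotone with respect to its nonempty solution set. It is also of Lipschitz type (for the extragradient method) or uniformly continuous on bounded sets (for the line search method). Under parameter conditions that include the original ones, we show directly that every late step taken outside a given ball around the solution shrinks the distance to the solution. No a priori bound on the iterates and no lemma on recursive inequalities is needed.

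**MSC:** 47H09; 47J25; 90C33

**Keywords:** Bilevel equilibrium problems; Viscosity approximation; Extragradient algorithm; Armijo line search

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The *equilibrium problem* [3] for a bifunction $g:\mathcal H\times\mathcal H\to\mathbb R$ asks for a point of
$$\operatorname{EP}(g,C):=\{x\in C: g(x,y)\ge 0\text{ for all }y\in C\}.$$
Given a second bifunction $f$, the *bilevel equilibrium problem* asks for a point of $\operatorname{EP}(f,\operatorname{EP}(g,C))$.

Yuying et al. [17] treated the latter problem by an extragradient method and by a line search method, whose basic steps go back to [12]. Jaipranop and Saejung [8] weakened the hypotheses by deriving both results from two viscosity theorems [8, Theorems 15 and 25]. In these theorems $g$ is convex and lower semicontinuous in its second variable and pseudomonotone with respect to its nonempty solution set. In the first, $g$ is also of Lipschitz type and weakly upper semicontinuous in its first variable. In the second, it is jointly weakly continuous. The proofs combine a convergence criterion quoted from [7] with a chain of lemmas on the two steps.

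The aim of this paper is to prove these theorems, their variant [8, Theorem 28], and their bilevel consequences using only textbook facts. There are three simplifications.

- The criterion of [7] is replaced by a direct argument built on the single inequality (3).
- For the extragradient step, one estimate gives both the descent property and the location of weak cluster points.
- For the line search, one lemma gives both termination and uniform progress. It needs neither the uniform boundedness principle nor a case distinction on the accepted step lengths.

Convergence proofs of this kind usually rely on the lemmas of Xu [15] and Maingé [9]. A known way to avoid the latter is to absorb the descent term, divided by the viscosity weight $\alpha_n$, into the error term of the former. The closest work we know is that of Sulaver [11, Lemmas 2.1 and 2.2] on resolvent iterations. It contains the observation, also used here, that only indices with descent $O(\alpha_n)$ need to be examined. That proof first bounds the whole sequence, then derives a recursion for the squared distances, and finally passes to the limit in the recursion. We dispense with these three stages. Our closing step is an elementary trapping argument, related to the level-crossing argument in [1, Lemma 3.1].

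## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w\{x_n\}$ for the set of weak cluster points of $\{x_n\}$. Bounded sequences have weak cluster points, and closed convex sets are weakly closed. The projection $P_F$ onto a nonempty closed convex set $F$ is nonexpansive, and for $p\in F$,
$$p=P_Fu\iff\langle u-p,z-p\rangle\le0\quad\text{for all }z\in F.\tag{1}$$
If $h:\mathcal H\to\mathcal H$ is a contraction, then $P_Fh$ has exactly one fixed point by Banach's principle.

**Theorem 1** *Let $F\subset\mathcal H$ be nonempty, closed, and convex, let $h:\mathcal H\to\mathcal H$ be a contraction, and let $x^*=P_Fh(x^*)$. Let $\{\alpha_n\}\subset(0,1]$ and $\{\beta_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$. Given $\{x_n\},\{v_n\}\subset\mathcal H$, put*
$$u_n:=\alpha_nh(v_n)+(1-\alpha_n)v_n,\qquad d_n:=\|x_n-x^*\|^2-\|v_n-x^*\|^2.$$
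*Suppose that*

(a) *$\|x_{n+1}-x^*\|\le\beta_n\|x_n-x^*\|+(1-\beta_n)\|u_n-x^*\|$ for all $n$;*

(b) *$d_n\ge0$ for all $n$;*

(c) *$\omega_w\{v_{n_k}\}\subset F$ whenever $\{x_{n_k}\}$ is a bounded subsequence with $d_{n_k}=O(\alpha_{n_k})$.*

*Then $x_n\to x^*$.*

*Proof* Let $\kappa\in[0,1)$ be a Lipschitz constant of $h$, and put
$$r_n:=\|x_n-x^*\|,\quad s_n:=\|v_n-x^*\|\le r_n,\quad\theta_n:=(1-\kappa)\alpha_n,\quad q:=\frac{h(x^*)-x^*}{1-\kappa}.$$
Then
$$\|u_n-x^*-\theta_nq\|=\|\alpha_n(h(v_n)-h(x^*))+(1-\alpha_n)(v_n-x^*)\|\le(1-\theta_n)s_n.\tag{2}$$

Fix $\varepsilon>0$. Call $n$ *slow* if $r_n\ge\varepsilon$ and $\|u_n-x^*\|>(1-\theta_n/2)r_n$. For a slow $n$, let $e_n$ be the unit vector in the direction of $u_n-x^*$. By (2),
$$(1-\theta_n/2)r_n<\langle u_n-x^*,e_n\rangle\le(1-\theta_n)s_n+\theta_n\langle q,e_n\rangle,$$
and therefore
$$\frac{r_n}{2}+\frac{1-\theta_n}{\theta_n}(r_n-s_n)<\langle q,e_n\rangle\le\|q\|.\tag{3}$$

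Suppose that infinitely many indices are slow. Both terms on the left of (3) are nonnegative, so along these indices
$$r_n<2\|q\|,\qquad d_n=(r_n+s_n)(r_n-s_n)=O(\alpha_n),\qquad\langle q,u_n-x^*\rangle>\frac\varepsilon2\cdot\frac\varepsilon2.$$
Along them, $v_n$ is bounded, and so $u_n-v_n=\alpha_n(h(v_n)-v_n)\to0$. A weak cluster point $z$ of these $v_n$ thus satisfies $\langle q,z-x^*\rangle\ge\varepsilon^2/4$. But $z\in F$ by (c), which contradicts (1).

Hence there is $N$ such that no $n\ge N$ is slow and $\theta_n\|q\|\le\varepsilon$ for all $n\ge N$. For such $n$, conditions (a) and (2) give
$$r_{n+1}\le\bigl(1-\tfrac12(1-\beta_n)\theta_n\bigr)r_n\quad\text{if }r_n\ge\varepsilon,\qquad\qquad r_{n+1}<2\varepsilon\quad\text{if }r_n<\varepsilon.$$
Since $\sum_n(1-\beta_n)\theta_n=\infty$, we cannot have $r_n\ge\varepsilon$ for all $n\ge N$. Once $r_n<\varepsilon$, the two estimates keep all later terms below $2\varepsilon$. As $\varepsilon$ is arbitrary, $r_n\to0$. □

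## 3 Main results

In this section, $f,g:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal, $\Omega:=\operatorname{EP}(g,C)$ is assumed to be nonempty, and $\Omega^*:=\operatorname{EP}(f,\Omega)$.

### 3.1 Some tools for equilibrium problems

We use the following conditions on a bifunction $G$. Apart from (A4′), they are numbered as in [8].

- (A1) $G(y,p)\le0$ for all $y\in C$ and $p\in\operatorname{EP}(G,C)$.
- (A2) There is $\beta>0$ with $G(x,y)+G(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in\mathcal H$.
- (A3) There are $L_1,L_2>0$ with $G(x,z)-G(x,y)-G(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2$ for all $x,y,z\in\mathcal H$.
- (A4) If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$, then $G(x_n,y_n)\to G(x,y)$.
- (A4′) $G$ is uniformly continuous on bounded subsets of $\mathcal H\times\mathcal H$.
- (A5) Each $G(x,\cdot)$ is convex and lower semicontinuous.
- (A6) If $x_n\rightharpoonup x$, then $\limsup_nG(x_n,y)\le G(x,y)$ for every $y\in\mathcal H$.
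- (A7) With $S_G(x):=\partial G(x,\cdot)(x)$, there is $L>0$ such that $\|u-v\|\le L\|x-y\|$ whenever $u\in S_G(x)$ and $v\in S_G(y)$.

We need two standard facts about a bifunction $g$ satisfying (A5); see [2, Chaps. 12 and 16]. First, $g(a,\cdot)$ has a subgradient at every point. Second, for $a,x\in\mathcal H$ and $\lambda>0$, the minimizer
$$y=J_\lambda(a,x):=\operatorname{argmin}\{\lambda g(a,w)+\tfrac12\|w-x\|^2:w\in C\}$$
exists, is unique, and satisfies
$$\langle x-y,w-y\rangle\le\lambda\bigl(g(a,w)-g(a,y)\bigr)\quad\text{for all }w\in C.\tag{4}$$

The next three lemmas are routine, and we prove them for completeness. The first uses Minty's classical argument, and the third uses the contraction behind Yamada's hybrid steepest descent method [16].

**Lemma 2** *Let $g$ satisfy* (A1), (A5), *and* (A6).

(i) *If $\{y_k\}\subset C$ and $\liminf_kg(y_k,w)\ge0$ for all $w\in C$, then $\omega_w\{y_k\}\subset\Omega$.*

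(ii) *$\Omega$ is closed and convex.*

*Proof* Part (i) follows at once from (A6) and the weak closedness of $C$. For (ii), the set $\{p\in C:g(y,p)\le0\text{ for all }y\in C\}$ is closed and convex by (A5), and it contains $\Omega$ by (A1). Conversely, let $p$ belong to it, let $w\in C$, and put $y_s:=(1-s)p+sw$ for $s\in(0,1)$. Then
$$0=g(y_s,y_s)\le(1-s)g(y_s,p)+sg(y_s,w)\le sg(y_s,w).$$
Dividing by $s$ and letting $s\downarrow0$ gives $g(p,w)\ge0$ by (A6). So the set equals $\Omega$. □

**Lemma 3** *Condition* (A4) *implies* (A4′) *and* (A6). *If $g$ satisfies* (A4′), *then the subgradients $t\in\partial g(z,\cdot)(x)$ are bounded when $x$ and $z$ range over a bounded set.*

*Proof* Clearly, (A4) implies (A6). If two bounded sequences in $\mathcal H\times\mathcal H$ differ by a null sequence, then along a subsequence they have a common weak limit. Under (A4), their images cannot stay a fixed distance apart, which gives (A4′). Finally, a uniformly continuous function on a ball is bounded, and for $t\ne0$ the subgradient inequality gives $\|t\|\le g(z,x+t/\|t\|)-g(z,x)$. □

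A mapping $A:\mathcal H\to\mathcal H$ is *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in\mathcal H$.

**Lemma 4** *Suppose that $\Omega$ is closed and convex.*

(i) *If $A$ is $L$-Lipschitz and $\beta$-strongly monotone and $\nu:=\beta/L^2$, then $h:=I-\nu A$ is a contraction. The fixed point $x^*$ of $P_\Omega h$ is, for every $\mu>0$, the unique solution of $x^*=P_\Omega(x^*-\mu Ax^*)$.*

(ii) *If $f$ satisfies* (A2), (A5), *and* (A7), *then* (i) *applies to $A=S_f$, and $\Omega^*=\{x^*\}$.*

*Proof* (i) Expanding the square gives $\|h(x)-h(y)\|^2\le(1-\beta^2/L^2)\|x-y\|^2$. By (1), a point $p\in\Omega$ satisfies $p=P_\Omega(p-\mu Ap)$ exactly when $\langle Ap,y-p\rangle\ge0$ for all $y\in\Omega$. This condition does not involve $\mu$.

(ii) By (A5) and (A7), $A=S_f$ is single-valued and $L$-Lipschitz, and $\langle Ax,y-x\rangle\le f(x,y)$. Adding the same inequality with $x$ and $y$ exchanged and using (A2) gives strong monotonicity. For $y\in\Omega$, we have $f(x^*,y)\ge\langle Ax^*,y-x^*\rangle\ge0$, so $x^*\in\Omega^*$. Any $y\in\Omega^*$ satisfies $0\le f(x^*,y)+f(y,x^*)\le-\beta\|x^*-y\|^2$, so $y=x^*$. □

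### 3.2 On the Halpern–Korpelevič algorithm

**Assumption 1**

(i) $g$ satisfies (A1), (A3), (A5), and (A6);

(ii) $\{\alpha_n\}\subset(0,1]$, $\{\beta_n\}\subset[0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n(1-\beta_n)=\infty$;

(iii) $0<\lambda_n\le\overline\lambda<\min\{\frac1{2L_1},\frac1{2L_2}\}$ and $\alpha_n/\lambda_n^2\to0$.

**Algorithm 1** Given a contraction $h:\mathcal H\to\mathcal H$ and $x_1\in\mathcal H$, put
$$\begin{cases}y_n:=J_{\lambda_n}(x_n,x_n);\\ v_n:=J_{\lambda_n}(y_n,x_n);\\ x_{n+1}:=\beta_nx_n+(1-\beta_n)\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr).\end{cases}$$

The estimate below is the usual extragradient inequality [12]. We keep its test point arbitrary, as in Nemirovski's analysis of the prox-method [10].

**Theorem 5** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $x^*=P_\Omega h(x^*)$.*

*Proof* We apply Theorem 1 with $F=\Omega$. Condition (a) is the triangle inequality. For $w\in C$, inequality (4) gives
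$$\begin{aligned}\|x_n-y_n\|^2+\|y_n-v_n\|^2-\|x_n-v_n\|^2&=2\langle x_n-y_n,v_n-y_n\rangle\le2\lambda_n\bigl(g(x_n,v_n)-g(x_n,y_n)\bigr),\\ \|x_n-v_n\|^2+\|v_n-w\|^2-\|x_n-w\|^2&=2\langle x_n-v_n,w-v_n\rangle\le2\lambda_n\bigl(g(y_n,w)-g(y_n,v_n)\bigr).\end{aligned}$$
Add these and use (A3). With $c:=1-2\overline\lambda\max\{L_1,L_2\}>0$, we obtain
$$c\bigl(\|x_n-y_n\|^2+\|y_n-v_n\|^2\bigr)\le\|x_n-w\|^2-\|v_n-w\|^2+2\lambda_ng(y_n,w).\tag{5}$$
For $w=x^*$, the right side is at most $d_n$ by (A1). This proves (b).

Along a subsequence as in (c), the same bound shows that $\|x_n-y_n\|$ and $\|y_n-v_n\|$ are $O(\sqrt{\alpha_n})$. For any $w\in C$, inequality (5) then gives
$$-g(y_n,w)\le\frac{\langle x_n-v_n,x_n+v_n-2w\rangle}{2\lambda_n}=O\Bigl(\frac{\sqrt{\alpha_n}}{\lambda_n}\Bigr)\to0.$$
Since $y_n-v_n\to0$ along this subsequence, Lemma 2(i) proves (c). □

**Theorem 6** *Let Assumption 1 hold with $\limsup_n\beta_n<1$. Let $A:\mathcal H\to\mathcal H$ be Lipschitz and strongly monotone, and let $\mu>0$. Replace the last line of Algorithm 1 by*
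$$x_{n+1}:=\beta_nx_n+(1-\beta_n)v_n-\alpha_n\mu Av_n.$$
*Then $x_n\to x^*=P_\Omega(x^*-\mu Ax^*)$. If $A=S_f$, where $f$ satisfies* (A2), (A5), *and* (A7), *then $x^*$ is the unique solution of the bilevel problem.*

*Proof* Take $h$ and $\nu$ from Lemma 4. For large $n$, the iteration is Algorithm 1 with weights $\alpha_n':=\mu\alpha_n/(\nu(1-\beta_n))\in(0,1]$. These satisfy $\alpha_n'=O(\alpha_n)$ and $\sum_n\alpha_n'(1-\beta_n)=\infty$. Apply Theorem 5 to a tail of the sequence, and then Lemma 4. □

*Remark 7* Theorems 5 and 6 contain Theorems 15 and 16 and Corollary 18 of [8]. Those results assume $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\limsup_n\beta_n<1$, and $\inf_n\lambda_n>0$, which imply our conditions on the limits and sums. The restrictions $\mu<2\beta/L^2$ and $\beta_n\le1-\alpha_n$ of [8, Theorem 16] are not needed. The condition $\alpha_n/\lambda_n^2\to0$ is the analog of the one found in [11] for resolvent iterations.

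### 3.3 On the algorithm with line search

**Assumption 2**

(i) $g$ satisfies (A1), (A4′), (A5), and (A6);

(ii) $\{\alpha_n\}\subset(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;

(iii) $\rho\in(0,2)$, $\gamma\in(0,1)$, $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and $\{\xi_n\}\subset[\underline\xi,\overline\xi]\subset(0,2)$.

By Lemma 3, item (i) holds whenever $g$ satisfies (A1), (A4), and (A5), as assumed in [8].

Let $x\in C$ and $\lambda>0$, and suppose that $y:=J_\lambda(x,x)\ne x$. The *line search at $(x,\lambda)$* finds the least integer $m\ge1$ for which $z:=x+\gamma^m(y-x)$ satisfies
$$\psi(z):=g(z,x)-g(z,y)\ge\frac{\rho}{2\lambda}\|x-y\|^2.\tag{6}$$
It returns this $z$ and any $t\in\partial g(z,\cdot)(x)$.

**Algorithm 2** Let $h:\mathcal H\to\mathcal H$ be a contraction, and let $x_1\in C$. Put $y_n:=J_{\lambda_n}(x_n,x_n)$. If $y_n=x_n$, put $v_n:=x_n$. Otherwise, let the line search at $(x_n,\lambda_n)$ return $z_n$ and $t_n$, and put
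$$v_n:=P_C(x_n-\xi_n\sigma_nt_n),\qquad\text{where }\sigma_n:=g(z_n,x_n)/\|t_n\|^2.$$
In both cases, put $x_{n+1}:=P_C\bigl(\alpha_nh(v_n)+(1-\alpha_n)v_n\bigr)$.

**Algorithm 2a** Proceed as in Algorithm 2, but when $y_n\ne x_n$, put
$$v_n:=P_{C\cap D_n}x_n,\qquad\text{where }D_n:=\{w\in\mathcal H:\langle t_n,x_n-w\rangle\ge g(z_n,x_n)\}.$$

The next lemma replaces the termination result that [8] quotes from [13], as well as Lemmas 22–24 of [8]. Its bound on $y$ follows [4] and [8, Lemma 22], and its convexity step follows [8, Lemma 23].

**Lemma 8** *Let Assumption 2 hold, let $B\subset C$ be bounded, and let $\varepsilon>0$. There is $\eta>0$ with the following property. If $x\in B$, $0<\lambda\le\overline\lambda$, and $\|x-J_\lambda(x,x)\|\ge\varepsilon$, then the line search at $(x,\lambda)$ terminates, $t\ne0$, and $g(z,x)/\|t\|\ge\eta$.*

*Proof* Let $y:=J_\lambda(x,x)$ and $t'\in\partial g(x,\cdot)(x)$. By (4) with $w=x$,
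$$\|x-y\|^2\le-\lambda g(x,y)\le\lambda\|t'\|\,\|x-y\|.$$
By Lemma 3, all the segments $[x,y]$ therefore lie in one ball. Moreover, $\psi(x)=-g(x,y)\ge\|x-y\|^2/\lambda$.

Uniform continuity now gives $m_0\ge1$, independent of $x$ and $\lambda$, such that
$$\bigl|\psi\bigl(x+\gamma^{m_0}(y-x)\bigr)-\psi(x)\bigr|\le\Bigl(1-\frac\rho2\Bigr)\frac{\varepsilon^2}{\overline\lambda}\le\Bigl(1-\frac\rho2\Bigr)\frac{\|x-y\|^2}{\lambda}.$$
So (6) holds at $m_0$, and the search stops at some $m\le m_0$. By convexity, $0=g(z,z)\le g(z,x)-\gamma^m\psi(z)$. Hence
$$g(z,x)\ge\gamma^{m_0}\rho\varepsilon^2/(2\overline\lambda)>0.$$
Finally, $t\ne0$ because $\langle t,x-z\rangle\ge g(z,x)$, and Lemma 3 bounds $\|t\|$ independently of $x$ and $\lambda$. □

Taking $B=\{x_n\}$ shows that each line search terminates with $t_n\neq0$ and $g(z_n,x_n)>0$.

**Theorem 9** *Under Assumption 2, the sequence $\{x_n\}$ of Algorithm 2 or 2a converges strongly to $x^*=P_\Omega h(x^*)$.*

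*Proof* We apply Theorem 1 with $F=\Omega$ and $\beta_n=0$. Condition (a) holds because $P_C$ is nonexpansive and fixes $x^*$.

If $y_n=x_n$, put $\delta_n:=0$ and note that $d_n=0$. Otherwise, put $\delta_n:=g(z_n,x_n)/\|t_n\|$. By (A1),
$$\langle t_n,x_n-x^*\rangle\ge g(z_n,x_n)-g(z_n,x^*)\ge g(z_n,x_n),$$
so $x^*\in C\cap D_n$. For Algorithm 2, the nonexpansiveness of $P_C$ and the expansion of $\|x_n-\xi_n\sigma_nt_n-x^*\|^2$ give
$$d_n\ge\xi_n(2-\xi_n)\delta_n^2,\qquad\|x_n-v_n\|\le2\delta_n.$$
For Algorithm 2a, property (1) and the inclusion $v_n\in D_n$ give
$$d_n\ge\|x_n-v_n\|^2\ge\delta_n^2.$$
This proves (b).

Along a subsequence as in (c), we have $d_n\to0$, and so $\delta_n\to0$ and $x_n-v_n\to0$. Lemma 8 forces $x_n-y_n\to0$. For $w\in C$, inequality (4) gives
$$g(x_n,w)\ge g(x_n,y_n)+\frac{\langle x_n-y_n,w-y_n\rangle}{\lambda_n}.$$
Along the subsequence, the right side tends to $0$ by (A4′), the identity $g(x_n,x_n)=0$, and the bound $\lambda_n\ge\underline\lambda$. Since $x_n\in C$, Lemma 2(i) proves (c). □

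**Theorem 10** *Let Assumption 2 hold. Let $A:\mathcal H\to\mathcal H$ be Lipschitz and strongly monotone, and let $\mu>0$. In Algorithm 2 or 2a, replace the last step by*
$$x_{n+1}:=P_C(v_n-\alpha_n\mu Av_n).$$
*Then $x_n\to x^*=P_\Omega(x^*-\mu Ax^*)$. If $A=S_f$, where $f$ satisfies* (A2), (A5), *and* (A7), *then $x^*$ is the unique solution of the bilevel problem.*

*Proof* Take $h$ and $\nu$ from Lemma 4. For large $n$, the iteration is Algorithm 2 or 2a with weights $\mu\alpha_n/\nu\in(0,1]$. Apply Theorem 9 to a tail of the sequence, and then Lemma 4. □

*Remark 11* Theorem 9 contains Theorems 25 and 28 of [8]. Theorem 10 contains Theorems 26 and 29 of [8], the latter of which concerns an algorithm from [14]. In infinite dimensions, (A4′) together with (A6) is strictly weaker than (A4), as $g(x,y)=\langle x,y-x\rangle$ shows. Uniform continuity hypotheses for line searches are not new; see, for example, [6]. Joint weak continuity is also avoided, for other algorithms, in [5].

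## 4 Conclusion

The two strong convergence theorems of [8] and their bilevel consequences follow from one inequality for the viscosity step, one for the extragradient step, and one uniform bound for the line search. The same proofs allow extragradient step sizes to vanish, provided that $\alpha_n/\lambda_n^2\to0$. For the line search method, they allow joint weak continuity to be replaced by (A4′) and (A6).
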